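\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vdelta}{\boldsymbol{\delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fl}{\mathrm{fl}}

\title{A Martingale-Free Proof of a Probabilistic\\ Error Bound for Inner Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ipsen and Zhou derive a probabilistic forward error bound for the sequentially accumulated inner product by constructing a martingale and quoting the Azuma--Hoeffding inequality. We prove the same bound, with the same constants, and use neither. The error is a multilinear polynomial in the roundoffs. Hence linear interpolation reduces the problem to a finite average over the roundoff patterns $\pm u$, which is estimated one sign at a time. Markov's inequality completes the proof.

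We assume that the roundoffs are bounded by $u$ and that every product of distinct roundoffs has mean zero. This is strictly weaker than the zero conditional means on which the original proof relies. Some such assumption is necessary: the 2019 statement lists only boundedness and zero means, and we show that it is false if read literally.
\end{abstract}

\noindent\textbf{AMS subject classification.} 65G50, 65F30, 60E15

\section{Introduction}
Martingales have become the standard device for analyzing dependent roundoffs. They are constructed for inner products by Ipsen \& Zhou \cite{IZ19}; for backward errors under stochastic rounding by Connolly, Higham \& Mary \cite{CHM21}; for summation trees by Hallman \& Ipsen \cite{HI21,HI22}; for Horner's rule by El Arar et al.\ \cite{ESOP22}; and for sum-product algorithms by de Oliveira Castro et al.\ \cite{OEPS24}. In each case the tail bound comes from the Azuma--Hoeffding inequality \cite{Azu67,Hoe63}. The variance analysis in \cite{ESOP22} avoids this inequality, but for a failure probability $\delta$ it yields a factor $1/\sqrt{\delta}$ in place of $\sqrt{2\ln(2/\delta)}$.

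We show that no martingale is needed for the main result of Ipsen and Zhou \cite[Theorem 4.6]{IZ19}, which bounds the relative error in the floating point evaluation, from left to right, of
\[
\vx^T\vy=x_1y_1+\cdots+x_ny_n\neq 0,\qquad \vx,\vy\in\mathbb{R}^n .
\]

\paragraph{Contributions.}
The martingale proof treats the error as a process that evolves with the computation. We treat it as a single polynomial, which has degree at most one in each roundoff. Its value is therefore a convex combination of its values at the vertices of the cube $[-u,u]^{2n-1}$. All randomness sits in the weights, and if products of distinct roundoffs have mean zero, then all weights have the same mean. What remains is a deterministic average over the vertices. The resulting proof (Theorem~\ref{t_main}) is self-contained and quotes no concentration inequality.

The hypothesis requires a word. Theorem 4.6 in \cite{IZ19} is stated for bounded roundoffs with mean zero, and in this form it is false (Example~\ref{ex_false}). Its proof uses that each roundoff has mean zero \emph{conditionally on the earlier ones}, and later work quotes the bound under that assumption \cite[Section 4.1.1]{ESOP22}. We prove this version in full, under a strictly weaker assumption (Example~\ref{ex_weaker}).

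The passage to the vertices is known in other fields. It is the Edmundson--Madansky bound \cite{Mad59}, in the form for dependent variables due to Frauendorfer \cite{Fra88}. Pelekis and Ramon \cite[Theorem 1.4]{PR15} use the same weights to derive tail bounds for sums. Closest to our argument is Karagulyan \cite[Corollaries 1.1 and 1.2]{Kar22}, who shows, by approximation with step functions, that independent signs are extremal for convex functions of multilinear polynomials under exactly our hypothesis. The exponential estimates go back to Hoeffding \cite{Hoe63} and Azuma \cite{Azu67}. Our contribution is the observation that this reduction, which takes a few lines, replaces the martingale in the roundoff analysis. We are not aware of an earlier use for this purpose.

\paragraph{Overview.}
The complete proof comes first (Section~\ref{s_main}). Two examples then delimit the assumption on the roundoffs (Section~\ref{s_assume}). We go on to recover the $\sqrt{n}\,u$ bound of \cite{IZ19}, and to show that the same proof gives a bound in terms of exact partial sums (Section~\ref{s_simpler}). We close with an assessment of what has and has not been simplified (Section~\ref{s_conc}).

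\section{Probabilistic roundoff error bound, without martingales}\label{s_main}
We fix the model (Section~\ref{s_model}), bound an average over extreme roundoffs (Section~\ref{s_det}), and deduce the probabilistic bound (Section~\ref{s_prob}).

\subsection{Roundoff error model}\label{s_model}
The model is that of \cite[Table 4.1]{IZ19}: the inputs are stored exactly, and each of the $m\equiv 2n-1$ operations is rounded separately. Operation $k$ has the result $t_k$ before rounding and $t_k(1+\delta_k)$ after rounding, where $|\delta_k|\leq u$ for a fixed $u>0$. Table~\ref{tab_model} lists the $t_k$ together with constants $c_k$ that bound them. The roundoffs are numbered as in \cite{IZ19}, where $t_{2k-1}$ is called $\hat{s}_{2k-1}$.

\begin{table}[ht]
\caption{Sequential accumulation, with $2\leq k\leq n$}\label{tab_model}
\begin{center}
\small
\begin{tabular}{|c||l|l|}\hline
 & Result before rounding & Bound\\ \hline\hline
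$*$ & $t_1=x_1y_1$ & $c_1=|x_1y_1|$\\
$*$ & $t_{2k-2}=x_ky_k$ & $c_{2k-2}=|x_ky_k|$\\
$+$ & $t_{2k-1}=t_{2k-3}(1+\delta_{2k-3})+t_{2k-2}(1+\delta_{2k-2})$
    & $c_{2k-1}=(c_{2k-3}+c_{2k-2})(1+u)$\\ \hline
\end{tabular}
\end{center}
\end{table}

The output is $\fl(\vx^T\vy)=t_m(1+\delta_m)$, and we regard the forward error
\[
Z(\vdelta)\equiv\fl(\vx^T\vy)-\vx^T\vy
\]
as a function of $\vdelta=(\delta_1,\ldots,\delta_m)\in[-u,u]^m$.

When the roundoffs are random, we assume
\begin{equation}\label{e_prod}
\E\Big[\prod_{k\in S}\delta_k\Big]=0\qquad\text{for every nonempty } S\subseteq\{1,\ldots,m\}.
\end{equation}
Such variables are known as a \emph{multiplicative system} \cite{Kar22}. The proof in \cite{IZ19} uses instead
\begin{equation}\label{e_cond}
\E[\delta_k\mid\delta_1,\ldots,\delta_{k-1}]=0,\qquad 1\leq k\leq m.
\end{equation}
This implies (\ref{e_prod}): if $k$ is the largest index in $S$, then the product has mean zero conditionally on $\delta_1,\ldots,\delta_{k-1}$.

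\subsection{A deterministic bound}\label{s_det}
A polynomial is \emph{multilinear} if it has degree at most one in each variable. The first lemma is the familiar expression from running error analysis, see \cite[(4.2)]{Hig02}.

\begin{lemma}\label{l_error}
Each $t_k$ is a multilinear polynomial in $\delta_1,\ldots,\delta_{k-1}$ with $|t_k|\leq c_k$ on $[-u,u]^m$, and the forward error is the multilinear polynomial
\[
Z(\vdelta)=t_1\delta_1+\cdots+t_m\delta_m .
\]
\end{lemma}

\begin{proof}
By Table~\ref{tab_model}, $t_k$ is a sum of terms $x_jy_j$, each multiplied by distinct factors $1+\delta_i$ with $i<k$, and $c_k$ is the same sum with $|x_jy_j|$ and $1+u$ in their place. Summing
\[
t_{2k-1}-t_{2k-3}=x_ky_k+t_{2k-3}\,\delta_{2k-3}+t_{2k-2}\,\delta_{2k-2}
\]
over $2\leq k\leq n$ gives $t_m=\vx^T\vy+\sum_{k<m}t_k\delta_k$. Now add $t_m\delta_m$.
\end{proof}

The second lemma concerns only the $2^m$ vertices $V\equiv\{-u,u\}^m$ of the cube.

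\begin{lemma}[Average over the vertices]\label{l_vertex}
With $\sigma\equiv u\sqrt{c_1^2+\cdots+c_m^2}$, every real $\lambda$ satisfies
\[
2^{-m}\sum_{\vv\in V}e^{\lambda Z(\vv)}\leq e^{\lambda^2\sigma^2/2}.
\]
\end{lemma}

\begin{proof}
Among the positive factors of $e^{\lambda Z(\vv)}=\prod_{k=1}^m e^{\lambda t_kv_k}$, only the last one contains $v_m$. Its average over $v_m=\pm u$ is
\[
\cosh(\lambda u\,t_m)\leq e^{\lambda^2u^2c_m^2/2},
\]
because $|t_m|\leq c_m$, and $\cosh a\leq e^{a^2/2}$ by comparison of Taylor coefficients. Pull out this constant, and repeat with $v_{m-1},\ldots,v_1$.
\end{proof}

\subsection{Probabilistic forward error bound}\label{s_prob}
Linear interpolation carries Lemma~\ref{l_vertex} from the vertices to random roundoffs.

\begin{theorem}[Theorem 4.6 in \cite{IZ19}, under assumption (\ref{e_prod})]\label{t_main}
Suppose that $\vx^T\vy\neq0$, and that the roundoffs in Table~\ref{tab_model} are random variables with $|\delta_k|\leq u$ that satisfy (\ref{e_prod}), as they do under (\ref{e_cond}).

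If $0<\delta<1$, then
\begin{equation}\label{e_main}
\left|\frac{\fl(\vx^T\vy)-\vx^T\vy}{\vx^T\vy}\right|
\leq\frac{\sqrt{\sum_{k=1}^{2n-1}c_k^2}}{|\vx^T\vy|}\;\sqrt{2\ln(2/\delta)}\;u
\end{equation}
holds with probability at least $1-\delta$. The constants from Table~\ref{tab_model} are, explicitly,
\begin{align*}
c_{2k-1}&=|x_1y_1|\,(1+u)^{k-1}+\sum_{j=2}^k|x_jy_j|\,(1+u)^{k-j+1},&&1\leq k\leq n,\\
c_{2k-2}&=|x_ky_k|,&&2\leq k\leq n.
\end{align*}
\end{theorem}

\begin{proof}
Interpolate $Z$ linearly between $-u$ and $u$, in one variable after another. This is exact because $Z$ is multilinear, so
\[
Z(\vdelta)=\sum_{\vv\in V}w_{\vv}\,Z(\vv),\qquad\text{where}\quad
w_{\vv}\equiv2^{-m}\prod_{k=1}^m\Big(1+\frac{\delta_k}{v_k}\Big).
\]
The weights are non-negative and sum to one. Multiplying out the product and applying (\ref{e_prod}) gives $\E[w_{\vv}]=2^{-m}$. The numbers $Z(\vv)$ are not random, so convexity of the exponential and Lemma~\ref{l_vertex} imply
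\[
\E\big[e^{\lambda Z(\vdelta)}\big]\leq\sum_{\vv\in V}\E[w_{\vv}]\,e^{\lambda Z(\vv)}\leq e^{\lambda^2\sigma^2/2}.
\]
Here $\sigma>0$ since $\vx^T\vy\neq0$. Set $r\equiv\sqrt{2\ln(2/\delta)}$ and $\lambda=\pm r/\sigma$. For either sign, Markov's inequality gives
\[
\Pr\big[\pm Z(\vdelta)>r\sigma\big]=\Pr\big[e^{\lambda Z(\vdelta)}>e^{r^2}\big]
\leq e^{r^2/2-r^2}=\delta/2 .
\]
Thus $|Z(\vdelta)|\leq r\sigma$ with probability at least $1-\delta$, which is (\ref{e_main}).
\end{proof}

\begin{remark}[Comparison]\label{r_compare}
The shortest earlier argument we know is the proof of \cite{IZ19} with its bookkeeping condensed as in \cite{HI22}. It writes the error as in Lemma~\ref{l_error}, checks that the partial sums form a martingale, and quotes the Azuma--Hoeffding inequality. That inequality is in turn proved by conditioning on the past at every step, and bounding a conditional moment generating function for an unknown distribution. The proof above differs in three respects.
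\begin{enumerate}
\item There is no conditioning. The distribution of the roundoffs enters once, through the identity $\E[w_{\vv}]=2^{-m}$, which needs only linearity of the mean.
\item The step that is repeated for each operation is deterministic, and consists of averaging two numbers.
\item The hypothesis does not refer to the order of the operations, so the signs can be averaged in whichever order is convenient (Corollary~\ref{c_partial}).
\end{enumerate}
\end{remark}

\begin{remark}[Why we do not quote Azuma--Hoeffding]\label{r_azuma}
That inequality contains the difficulty of the theorem, and the theorem returns it in the case of equal increment bounds. Let $X_1,\ldots,X_n$ be martingale differences with $|X_k|\leq1$. Choose $\vx=\vy=(1,0,\ldots,0)^T$, $\delta_{2k-1}=uX_k$ and $\delta_{2k-2}=0$. As $u\to0$ we have $Z/u\to\sum_kX_k$ and $\sum_kc_k^2\to n$, so (\ref{e_main}) and Fatou's lemma give
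\[
\Pr\Big[\,|X_1+\cdots+X_n|>\sqrt{2n\ln(2/\delta)}\,\Big]\leq\delta .
\]
Every proof of Theorem~\ref{t_main} must therefore establish or import this inequality.
\end{remark}

\section{Assumptions on the roundoffs}\label{s_assume}
Condition (\ref{e_prod}) cannot be relaxed to $\E[\delta_k]=0$, the condition printed in \cite[Theorem 4.6]{IZ19}.

\begin{example}[Zero means do not suffice]\label{ex_false}
Let $n=10$, all $x_k=y_k=1$, $u\leq0.01$, and $\delta=0.1$. One toss of a fair coin decides whether all roundoffs equal $u$ or all equal $-u$. Then $\E[\delta_k]=0$ and $|\delta_k|\leq u$.

We have $c_{2k-2}=1$, and $k\leq c_{2k-1}\leq1.1\,k$ because $(1+u)^9<1.1$. If all roundoffs equal $u$, then $t_k=c_k$, and
\[
Z=u\sum_{k=1}^{19}c_k\geq(55+9)\,u=64\,u .
\]
However, (\ref{e_main}) asserts
\[
|Z|\leq1.1\,\sqrt{385+9}\;\sqrt{2\ln20}\;u<55\,u .
\]
Hence (\ref{e_main}) fails with probability at least $1/2>\delta$.
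\end{example}

On the other hand, (\ref{e_prod}) is strictly weaker than (\ref{e_cond}). The following multiplicative system is classical, see \cite[Section 1]{Kar22}.

\begin{example}[Roundoffs that are determined by the first one]\label{ex_weaker}
Let $n\geq2$ and $\delta_k=u\cos(2^k\theta)$, with $\theta$ uniform on $[0,2\pi]$. The product in (\ref{e_prod}) is a linear combination of functions $\cos(\ell\theta)$ with $\ell=\sum_{k\in S}\pm2^k$. A signed sum of distinct powers of two is nonzero, so (\ref{e_prod}) holds and Theorem~\ref{t_main} applies. Yet $\delta_{k+1}=2\delta_k^2/u-u$ is a function of $\delta_k$, and (\ref{e_cond}) fails.
\end{example}

\section{Simpler forward error bounds}\label{s_simpler}
The first bound is \cite[Corollary 4.8]{IZ19}, obtained as there by estimating the $c_k$. Its last factor is approximately $\sqrt{n}\,u$ when $nu\ll1$.

\begin{corollary}[Bound in terms of the inputs]\label{c_sqrt}
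Let $\gamma_{2n}\equiv(1+u)^{2n}-1$. Under the assumptions of Theorem~\ref{t_main}, with probability at least $1-\delta$,
\[
\left|\frac{\fl(\vx^T\vy)-\vx^T\vy}{\vx^T\vy}\right|
\leq\frac{|\vx|^T|\vy|}{|\vx^T\vy|}\;\sqrt{2\ln(2/\delta)}\;\sqrt{\frac{u\,\gamma_{2n}}{2}} .
\]
\end{corollary}

\begin{proof}
Let $A\equiv|\vx|^T|\vy|=\sum_k|x_ky_k|$. Then $c_1^2+\sum_{k=2}^nc_{2k-2}^2\leq A^2$, and $c_{2k-1}\leq A(1+u)^{k-1}$ for $2\leq k\leq n$. Therefore
\[
\sigma^2\leq u^2A^2\sum_{k=0}^{n-1}(1+u)^{2k}=A^2\,\frac{u\,\gamma_{2n}}{2+u}\leq A^2\,\frac{u\,\gamma_{2n}}{2}.\qedhere
\]
\end{proof}

The second bound benefits from cancellation. It comes from averaging the signs in the opposite order.

\begin{corollary}[Bound in terms of the exact partial sums]\label{c_partial}
Let $z_k\equiv x_1y_1+\cdots+x_ky_k$. Under the assumptions of Theorem~\ref{t_main}, with probability at least $1-\delta$,
\[
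\left|\frac{\fl(\vx^T\vy)-\vx^T\vy}{\vx^T\vy}\right|
\leq\frac{\sqrt{\sum_{k=1}^nz_k^2+\sum_{k=2}^n(x_ky_k)^2}}{|\vx^T\vy|}\;\sqrt{2\ln(2/\delta)}\;u\,(1+u)^{n-1}.
\]
\end{corollary}

\begin{proof}
The errors $e_k\equiv t_{2k-1}(1+\delta_{2k-1})-z_k$ satisfy $e_1=z_1\delta_1$ and
\[
e_k=z_k\,\delta_{2k-1}+(e_{k-1}+x_ky_k\,\delta_{2k-2})(1+\delta_{2k-1}),\qquad2\leq k\leq n.
\]
Hence
\[
Z=e_n=\sum_{k=1}^n\delta_{2k-1}\,z_k\prod_{j=k+1}^n(1+\delta_{2j-1})
+\sum_{k=2}^n\delta_{2k-2}\,x_ky_k\prod_{j=k}^n(1+\delta_{2j-1}).
\]
Each roundoff is now multiplied by a coefficient that depends only on \emph{later} roundoffs, and is bounded by $|z_k|(1+u)^{n-1}$ or $|x_ky_k|(1+u)^{n-1}$, respectively. Averaging in the order $v_1,\ldots,v_m$ proves Lemma~\ref{l_vertex} with these bounds in place of the $c_k$. The proof of Theorem~\ref{t_main} then applies unchanged.
\end{proof}

\begin{remark}[Comparison with martingale bounds]
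The reversed error expression is taken from Hallman and Ipsen \cite[(2.2) and (3.1)]{HI21}. They use it for independent roundoffs, and point out that the reversed martingale is not available under (\ref{e_cond}) \cite[Section 2.1]{HI21}. For that case they use a recursion of martingale bounds with a second failure probability \cite[Theorem 2.12]{HI22}. The average over the vertices meets no such obstacle. However, their summation bounds remain informative when $nu\gg1$, whereas the factor $(1+u)^{n-1}$ in Corollary~\ref{c_partial} is then large.
\end{remark}

\section{Conclusions}\label{s_conc}
For bounded roundoffs whose distinct products have mean zero, the forward error bound of Ipsen and Zhou follows from linear interpolation, a finite average, and Markov's inequality. This includes all roundoffs for which the original proof is valid.

\paragraph{Issues.}
What we have removed are the martingale, the conditional expectations, and the quoted concentration inequality. We have kept Hoeffding's elementary ingredients, namely convexity and $\cosh a\leq e^{a^2/2}$. For a reader who takes the Azuma--Hoeffding inequality for granted, the martingale argument remains shorter on the page. Our claim of simplicity concerns proofs from first principles, for the reason given in Remark~\ref{r_azuma}.

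The bound itself is unchanged, and so are its practical limits. Round-to-nearest arithmetic need not behave according to (\ref{e_prod}), as the experiments with long non-negative vectors in \cite[Section 5]{IZ19} indicate. Our argument also depends on multilinearity, so it does not apply as it stands to algorithms that divide by a computed quantity or square one.

\end{document}
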